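# Lower and Upper Bounds for Certifying the Fermat Point by Gradient Exclusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fermat point $x^*$ of $n$ weighted points in $\mathbb R^d$ minimizes the weighted sum of distances to them. Subdivision algorithms certify its position by covering the rest of the search region with axis-parallel boxes that pass a gradient exclusion test. We ask how many boxes this takes when their shapes are chosen freely. We assume that the points are not collinear and that $x^*$ is none of them. The accuracy $\varepsilon$ is relative to the bounding box, and $\kappa$ is a condition number of the instance.

Even with exact interval ranges, four unweighted points can force $\Omega(d\kappa\log(1/\varepsilon))$ boxes. With exact ranges, this bound is matched on every instance up to an additive term independent of $\varepsilon$. With term-by-term interval evaluation, we give an algorithm that is polynomial in $n$, $d$, $\kappa$ and $\log(1/\varepsilon)$. Hence the exponential dependence on $d$ of known subdivision algorithms can be removed. For every small $\varepsilon$, we also construct a weighted planar instance that needs $\Omega(\varepsilon^{-1/2})$ boxes after every rotation of the axes. Finally, for sums of $p$-th powers of distances with fixed $p>1$, the worst-case number of boxes is polynomial in $d$ if $p\le 3$ and at least exponential in $d$ if $p>3$.

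**Keywords and phrases** Fermat point, subdivision, lower bounds, interval methods, certificates

## 1 Introduction

Where should a facility stand so that its total distance to a set of customers is smallest? Let $A\subset\mathbb R^d$ be a set of $n$ *foci* with weights $w(a)>0$, and let
$$\varphi(x)=\sum_{a\in A}w(a)\|x-a\|.$$
The minimizer $x^*$ is the *Fermat point*, and $r^*=\varphi(x^*)$ is the *Fermat radius*.

The paper [1] gives certified algorithms for the position of $x^*$. Its algorithm SUB splits a box into $2^d$ children and discards those on which an interval enclosure of $\nabla\varphi$ misses the origin. Its algorithm ESUB adds an interval Newton test. The number of boxes is not bounded there, but two obstacles are identified. One is the exponential dependence on $d$. The other is a slowdown on nearly collinear foci, which is treated heuristically by principal component analysis (PCA).

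We determine whether these obstacles belong to the particular algorithms or to gradient exclusion itself. The first can be removed. The second persists for all splitting rules and all interval enclosures, and on some instances for all rotations.

**Related Work.** The Fermat point can be approximated in polynomial time by the ellipsoid method [5], and the Fermat radius in nearly linear time [6]. Quadratic growth estimates turn accuracy in value into accuracy in position [11]. These methods do not produce covers by boxes, and our algorithm is not meant to compete with their running times.

Subdivision was already used for facility location in [8]. The accumulation of boxes near a minimizer is known as the *cluster problem* [7, 13]. Those works estimate the number of boxes from the convergence order of bounds on function values. Subdivision for general systems of equations is analyzed in [14]. Anikin et al. [2] study sign-based box splitting and show that a fixed geometry can lose the minimizer of a convex quadratic. We know of no earlier lower bound over all covers for the Fermat problem, and of no upper bound on such covers that is polynomial in $d$.

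Several of our tools are known. Removing thin slabs from a box is called *shaving* in constraint programming [3, 10]. Interval iterations for linear systems are governed by H-matrices [12]. Our Lemma 8 is a nonlinear relative of the fact that $I-uu^T$, for a unit vector $u$, is such a matrix in the sense of [4]. Counting subcubes, as we do for $p>3$, is a classical way to bound branch-and-bound trees from below [9].

**Our Contributions.** We count the boxes of a certificate in terms of a condition number $\kappa$. Section 2 defines both and states our assumptions.

- Four unweighted foci can force $\Omega(d\kappa\log(1/\varepsilon))$ boxes, even with exact interval ranges (Theorem 5). In the plane they also force ESUB, in its Moore–Nickel version without PCA, to create $\Omega(\kappa)$ boxes (Proposition 6).
- No rotation gives a bound polylogarithmic in $1/\varepsilon$ uniformly over weighted instances, even with arbitrary convex enclosures of the gradient (Theorem 7).
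- With term-by-term evaluation, a certificate can be computed in $\mathrm{poly}(n,d)\,\kappa\log(2\kappa)\log(1/\varepsilon)$ real operations (Theorem 10). With exact ranges, Theorem 5 is tight up to an absolute constant as $\varepsilon\to0$ (Theorem 12).
- For sums of $p$-th powers of distances, $p>1$, certificates of size polynomial in $d$ exist for all instances exactly when $p\le3$ (Theorem 13).

Except for Proposition 6, the lower bounds concern covers by gradient tests. They do not apply to tests on function values, or to methods that avoid covering, such as the certified Weiszfeld method of [1]. All proofs are in the Appendix.

## 2 Preliminaries

Throughout, $d\ge2$ and $0<\varepsilon\le1/16$. As in [1], we assume that $A$ is not collinear and that $x^*\notin A$; these two assumptions are dropped in Section 5. For $S\subseteq A$, let $\varphi_S$ be the sum restricted to $S$, and let $w(S)$ be the total weight of $S$. We write $u_a(x)=(x-a)/\|x-a\|$, $\rho_a=\|a-x^*\|$, $\mathbf 1=(1,\dots,1)$ and $t_+=\max(t,0)$.

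A *box* $B=\prod_i[l_i,h_i]$ has center $m_B$, side vector $s=h-l$ and radius $r_B=\|s\|/2$. Its *facets* are $F_i^+=B\cap\{x_i=h_i\}$ and $F_i^-=B\cap\{x_i=l_i\}$. The smallest box containing a set $X$ is $\operatorname{box}(X)$. The initial box is $B_0=\operatorname{box}(A)$, and its radius is $r_0$.

**Exclusion Tests.** We prove lower bounds for strong tests and design our algorithm for a weak one.

▶ **Definition 1.** *A box $B$ passes*

1. *the* termwise test *if $\operatorname{dist}\big(0,\sum_{a\in A\setminus B}w(a)\operatorname{box}(u_a(B))\big)>w(A\cap B)$;*
2. *the* ideal test *if (i) some $\partial_i\varphi$ is positive on all of $B\setminus A$ or negative on all of $B\setminus A$, or (ii) $\operatorname{dist}\big(0,\operatorname{box}(\nabla\varphi_{A\setminus B}(B))\big)>w(A\cap B)$;*
3. *the* hull test *if $0\notin\operatorname{conv}\nabla\varphi(B\setminus A)$.*

Each test implies the next, and the last implies $x^*\notin B$. If $B$ contains no focus, then (ii) implies (i).

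A box excluded by any conservative interval enclosure of $\nabla\varphi$ satisfies (i). Condition (ii) covers the treatment of foci in [1, Appendix E].

The termwise test takes $O(nd)$ operations on a real RAM with square roots. Indeed, the $i$-th coordinate of $u_a(x)$ is monotone in $x_i$, and for fixed $x_i$ it is monotone in $\sum_{j\ne i}(x_j-a_j)^2$.

▶ **Definition 2.** *An* $\varepsilon$-certificate *for a given test is a finite family of passing boxes which, together with one* output box *of radius at most $\varepsilon r_0$, covers $B_0$. Its* size *is the number of passing boxes.*

The boxes may overlap and may have any aspect ratio. The boxes discarded by SUB are one example. The output box contains $x^*$, so every point of $B_0$ at distance more than $2\varepsilon r_0$ from $x^*$ lies in a passing box.

**Condition Number.** We measure how unevenly $\varphi$ grows around $x^*$.

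▶ **Definition 3.** *The* condition number *of $A$ is*
$$\kappa=\sup\left\{\frac{\varphi(x)-r^*}{\varphi(y)-r^*}\;:\;\|x-x^*\|=\|y-x^*\|>0\right\}.$$

On small spheres the largest ratio tends to the condition number of $\nabla^2\varphi(x^*)$, and on large spheres it tends to $1$. So $\kappa$ is finite and is at least the condition number of that Hessian. Put
$$\Gamma(D)=\sum_{a\in A}w(a)\frac{D}{\rho_a+D}.$$
The function $\Gamma(D)$ is increasing, and $\Gamma(D)/D$ is decreasing.

▶ **Lemma 4.** *If $\|x-x^*\|=D$, then $\varphi(x)-r^*\ge D\,\Gamma(D)/(4\kappa)$. (See Appendix A.)*

## 3 Lower bounds for the Fermat point

### 3.1 Allowing arbitrary boxes

Given $K\ge2000$, let $b=\sqrt{3/K}$. Take the vector $(1,-1,1,-1,\dots)$, with last entry $0$ if $d$ is odd, and scale it to a vector $v$ of length $b\sqrt d$. Then $v\perp\mathbf 1$ and $\|v\|_\infty\le1/8$. Our instance is the thin rectangle
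$$A_K=\{\pm\mathbf 1\pm v\},$$
with unit weights. By symmetry, $x^*=0$.

The proof walks from $\frac12\mathbf 1$ towards the origin, keeping all partial derivatives positive. Each step lowers one coordinate and leaves one box of the certificate for good. The region of positive derivatives is so thin that $\lfloor d/2\rfloor$ steps shrink the smallest coordinate only by a factor $1+O(1/K)$.

▶ **Theorem 5.** *For all $d\ge2$ and $K\ge2000$, the set $A_K$ has $\kappa\le K$. Each of its $\varepsilon$-certificates for the ideal test has size $\Omega(dK\log(1/\varepsilon))$, with an absolute implied constant. (See Appendix B.)*

In particular, no bound in terms of $n$, $d$ and $\varepsilon$ alone is possible.

### 3.2 Adding the Newton operator

Once its Newton test succeeds, ESUB stops covering and converges quadratically. On $A_K$, reaching that point is expensive. We consider the version that [1] adopts before adding PCA. It has a first-in-first-out queue, the Moore–Nickel operator, and a Hessian enclosure summed focus by focus.

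▶ **Proposition 6.** *For $d=2$ and large $K$, this version of ESUB creates $\Omega(K)$ boxes on $A_K$. (See Appendix B.)*

### 3.3 Rotating the coordinate system

The instance $A_K$ has a single flat direction, which PCA would align with an axis. To defeat every rotation, we use different flat directions at two scales.

Let $e,e'\in\mathbb R^2$ be unit vectors at angle $\pi/4$, and let $\eta=\sqrt{40\varepsilon}$. The instance $A'_\varepsilon$ has foci $e$ and $-3e$ of weight $1$, and foci $\eta^2e'$ and $-3\eta^2e'$ of weight $\eta$.

▶ **Theorem 7.** *For all small $\varepsilon$ and in every orthonormal coordinate system, each $\varepsilon$-certificate of $A'_\varepsilon$ has size $\Omega(\varepsilon^{-1/2})$ for the ideal test, and size $\Omega(\varepsilon^{-1/4})$ for the hull test. (See Appendix C.)*

## 4 Subdividing in high dimensions

### 4.1 Shaving facets

For a sum $f=\sum_af_a$ of functions that are $C^1$ on $B$, define the *margins* of the facets by
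$$L_i^\pm=\sum_a\ \min_{x\in F_i^\pm}\big(\pm\partial_if_a(x)\big).$$
Here we take $f_a=w(a)\|x-a\|$. If a margin is positive, then a thin slab along that facet passes the termwise test and can be removed.

Our main tool is the following inequality, which loses nothing with the dimension.

▶ **Lemma 8.** *Let $B$ contain no focus, let $z\in\mathbb R^d$, and let $\hat m$ be the center of $\operatorname{box}(B\cup\{z\})$. Then*
$$\sum_{i=1}^d\Big((h_i-z_i)_+L_i^++(z_i-l_i)_+L_i^-\Big)\ \ge\ 2\big(\varphi(\hat m)-\varphi(z)\big).$$
*(See Appendix D.)*

Take $z=x^*$. If $x^*\notin B$, then $\hat m\ne x^*$ and the right side is positive. So *every box that avoids the foci and the Fermat point has a facet that can be shaved*. Such a box can be removed slab by slab, without branching. Foci are handled by first cutting out small cubes around them.

▶ **Lemma 9.** *There is a procedure $\mathrm{COVER}(S,D,\lambda)$ that, given a box $S$ of diameter at most $D$ and $0<\lambda\le1/d$, covers $S$ by at most $M=O(n^4d^2\lambda^{-1}\log(n/\lambda))$ boxes in $O(ndM)$ operations. All these boxes pass the termwise test if*
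$$\lambda\le\frac1{576\,d^{3/2}\kappa}\qquad\text{and}\qquad\frac D{6\sqrt d}\le\|x-x^*\|\le D\quad\text{for all }x\in S.$$
*(See Appendix D.)*

Algorithm 1 uses this procedure to discard one third of the current box at a time. It does not need to know $\kappa$.

**Algorithm 1** Subdivision by shaving

**Input:** Foci set $A$, accuracy $\varepsilon$. **Output:** An $\varepsilon$-certificate.

```
1 B ← B_0;  λ ← 1/d;
2 while r_B > ε·r_0 do
3 |  S_1, S_2 ← the outer thirds of B along a longest side;
4 |  if for some j all boxes of COVER(S_j, 2r_B, λ) pass the termwise test then
5 |  |  record these boxes;  B ← closure of B \ S_j;
6 |  else λ ← λ/2;
7 return the recorded boxes and the output box B;
```

▶ **Theorem 10.** *Algorithm 1 returns an $\varepsilon$-certificate for the termwise test of size*
$$O\big(n^4d^{9/2}\,\kappa\log(nd\kappa)\log(1/\varepsilon)\big).$$
*Its number of operations is $O(nd)$ times this bound. (See Appendix D.)*

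### 4.2 Matching the lower bound

Close to $x^*$, it is better to shave all facets at once.

▶ **Lemma 11.** *Let $B$ contain a zero of $\nabla f$, where $f=\sum_af_a$. Suppose that on $B$, changing $x_i$ by $t$ changes $\partial_if_a$ by at most $J_a|t|+\xi_a$, for all $i$ and $a$. Put $J=\sum_aJ_a>0$ and $\xi=\sum_a\xi_a$. If*
$$\sum_is_i(L_i^++L_i^--2\xi)\ge\gamma J\|s\|^2,$$
*then removing at most $2d$ slabs multiplies $r_B^2$ by at most $1-\gamma/2$. Each slab $S$ satisfies $0\notin\sum_a\operatorname{box}(\nabla f_a(S))$. (See Appendix E.)*

Applied to $\varphi$ as a single term, this gives the following.

▶ **Theorem 12.** *Every instance has an $\varepsilon$-certificate for the ideal test of size $O(d\kappa\log(1/\varepsilon))+N_0$. The implied constant is absolute, and $N_0$ depends on the instance but not on $\varepsilon$. (See Appendix E.)*

Let $N(A,\varepsilon)$ be the least size of a certificate for the ideal test. For $K\ge2000$, Theorems 5 and 12 give
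$$\sup_{A\subset\mathbb R^d:\ \kappa\le K}\ \limsup_{\varepsilon\to0}\frac{N(A,\varepsilon)}{\log(1/\varepsilon)}=\Theta(dK).$$

## 5 Summing powers of distances

Convexity and good conditioning alone do not explain the polynomial dependence on $d$. For $p>1$, consider
$$\varphi_p(x)=\sum_{a\in A}f_a(x),\qquad f_a(x)=\frac{w(a)}p\|x-a\|^p.$$
This function is $C^1$ and strictly convex, so foci need no special treatment. The ideal test becomes $0\notin\operatorname{box}(\nabla\varphi_p(B))$, and the termwise test becomes $0\notin\sum_a\operatorname{box}(\nabla f_a(B))$.

▶ **Theorem 13.** *Fix $p>1$.*

1. *If $p\le2$, every weighted foci set has an $\varepsilon$-certificate for the termwise test of size $O_p(d^{\,p/(2p-2)}\log(1/\varepsilon))$.*
2. *If $2<p\le3$, the same holds with size $O_p(d^2\log(1/\varepsilon))$.*
3. *If $p>3$, there is $c_p>0$ such that, for the two unweighted foci $\pm\mathbf 1$, every $\varepsilon$-certificate for the ideal test has size at least $2^{c_pd}$. One can take $c_4=3/16$.*

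*(See Appendix F.)*

In the third case, the Hessian has condition number at most $p-1$ everywhere.

**Concluding remarks.** Gradient exclusion for the Fermat point must pay linearly for the condition number in the worst case, but only polynomially for the dimension. Two questions remain. We do not know the optimal dependence on $n$ and $d$ for the termwise test. We also do not know whether the exponents in Theorem 7 are the largest possible.

## References

1. *Certified approximation algorithms for the Fermat point and n-ellipses.* Manuscript with appendices; conference version in Proc. ESA, 2021.
2. A. Anikin, A. Gornov, T. Zarodnyuk, and A. Gasnikov. Greedy sign-based box splitting: exact solvable classes, sharp thresholds and order-oracle complexity. arXiv:2609.37444, 2026.
3. F. Benhamou, D. McAllester, and P. Van Hentenryck. CLP(Intervals) revisited. In *Proc. International Logic Programming Symposium*, 1994.
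4. E. G. Boman, D. Chen, O. Parekh, and S. Toledo. On factor width and symmetric H-matrices. *Linear Algebra and its Applications*, 405, 2005.
5. R. Chandrasekaran and A. Tamir. Algebraic optimization: the Fermat–Weber location problem. *Mathematical Programming*, 46, 1990.
6. M. B. Cohen, Y. T. Lee, G. Miller, J. Pachocki, and A. Sidford. Geometric median in nearly linear time. In *Proc. STOC*, 2016.
7. K. Du and R. B. Kearfott. The cluster problem in multivariate global optimization. *Journal of Global Optimization*, 5:253–265, 1994.
8. P. Hansen, D. Peeters, D. Richard, and J.-F. Thisse. The minisum and minimax location problems revisited. *Operations Research*, 33, 1985.
9. R. G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming*, 6, 1974.
10. O. Lhomme. Consistency techniques for numeric CSPs. In *Proc. IJCAI*, 1993.
11. S. Minsker and N. Strawn. The geometric median and applications to robust mean estimation. arXiv:2307.03111, 2023.
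12. A. Neumaier. *Interval Methods for Systems of Equations.* Cambridge University Press, 1990.
13. A. Wechsung, S. D. Schaber, and P. I. Barton. The cluster problem revisited. *Journal of Global Optimization*, 58:429–438, 2014.
14. J. Xu and C. Yap. Effective subdivision algorithm for isolating zeros of real systems of equations, with complexity analysis. In *Proc. ISSAC*, 2019.

## A Proof of Lemma 4

For $a\ne0$ and any $x$, let $\delta=\operatorname{dist}(x,\mathbb Ra)$. Then
$$2\sqrt{\|a\|^2+\delta^2}\le\|x-a\|+\|x+a\|\le2\sqrt{\|a\|^2+\|x\|^2}.$$
The left inequality holds because the middle term is convex and even in the component of $x$ along $a$. The right one follows from the parallelogram law. Subtracting $2\|a\|$ gives
$$\frac{\delta^2}{\|a\|+\|x\|}\le\|x-a\|+\|x+a\|-2\|a\|\le\frac{2\|x\|^2}{\|a\|+\|x\|}.\tag{1}$$

Translate $x^*$ to the origin. The squared distances from $De_1$ and $De_2$ to any line through the origin add up to at least $D^2$. By (1), the values of $\varphi-r^*$ at the four points $\pm De_1,\pm De_2$ add up to at least $D\Gamma(D)$. One of them is therefore at least $D\Gamma(D)/4$, and Definition 3 gives the claim. ◀

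## B The thin rectangle

### B.1 Estimates

All foci of $A_K$ have the same norm. The squared distances from $x$ to the two diagonal lines of the rectangle add up to at least $2\|x\|^2b^2/(1+b^2)$. Applying (1) to both pairs of opposite foci gives
$$\kappa\le2(1+b^2)/b^2\le K.$$

Let $Q=[0,1/2]^d$. For $x\in Q$ and a focus $a$, the coordinates of $x-a$ have a common sign and absolute values in $[3/8,13/8]$. Hence, for $i\ne j$,
$$\partial_i\partial_j\varphi(x)=-\sum_a\frac{(x_i-a_i)(x_j-a_j)}{\|x-a\|^3}\le-\frac1{8d^{3/2}}.\tag{2}$$

On the line $\mathbb R\mathbf 1$ the contributions of $\pm v$ cancel, and
$$\partial_i\varphi(t\mathbf 1)=\frac2{\sqrt d}\left(\frac{1+t}{\sqrt{(1+t)^2+b^2}}-\frac{1-t}{\sqrt{(1-t)^2+b^2}}\right).$$
The bracket vanishes at $t=0$, and its derivative lies in $(0,9b^2]$ for $0\le t\le1/2$. Suppose that $x\in Q$ has smallest coordinate $x_i=\mu$. Integrating (2) from $\mu\mathbf 1$ to $x$ gives
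$$\partial_i\varphi(x)\le\frac{18b^2\mu}{\sqrt d}-\frac1{8d^{3/2}}\sum_j(x_j-\mu).\tag{3}$$

Let $P=\{x\in Q:\partial_i\varphi(x)>0\text{ for all }i\}$. It contains $t\mathbf 1$ for $0<t\le1/2$. By (3), every $x\in P$ satisfies
$$\sum_j(x_j-\mu)<144\,b^2d\mu,\qquad\text{and in particular }\mu>0.\tag{4}$$

▶ **Lemma 14.** *If a box $B$ passes the ideal test and contains a point $x\in P$, then some $\partial_i\varphi$ is positive on $B\setminus A$.*

**Proof.** If (i) holds, the sign is positive because of $x$. So it suffices to show that (ii) fails when $B$ contains a focus.

The box contains neither of $-\mathbf 1\pm v$, since it would then contain $x^*=0$. Suppose it contains $k\in\{1,2\}$ of the foci $\mathbf 1\pm v$. Let $f=\varphi_{A\setminus B}$ and fix $i$. The omitted terms have negative derivatives at $x$, so $\partial_if(x)>0$.

Let $y\in B$ have $y_i=x_i$ and all other coordinates equal to $3/4$. For $a=-\mathbf 1\pm v$, the vector $y-a$ is positive and its $i$-th coordinate is a smallest one. Thus $(u_a(y))_i\le1/\sqrt d$. For $a=\mathbf 1\pm v$, the vector $y-a$ is negative and its $i$-th coordinate has the largest absolute value. Thus $(u_a(y))_i\le-1/\sqrt d$. Together these give $\partial_if(y)\le k/\sqrt d$.

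So every defining interval of $\operatorname{box}(\nabla f(B))$ meets $[0,k/\sqrt d]$. The distance of this box from the origin is at most $k=w(A\cap B)$. ◀

### B.2 Proof of Theorem 5

Take a certificate of size $N$, and start at $x=\frac12\mathbf 1\in P$. While $x$ lies in a passing box $B$, choose $i$ by Lemma 14 and lower $x_i$.

As long as the point stays in $B\cap Q$, the derivative $\partial_i\varphi$ stays positive, and the other partial derivatives increase by (2). So the point stays in $P$, and by (4) it cannot reach $x_i=0$. It therefore reaches $x_i=l_i>0$ inside $P$. By continuity we can lower $x_i$ slightly further and remain in $P$. This is one step.

Coordinates never increase, so the walk never returns to $B$. It ends after at most $N$ steps, in the output box. Since $r_0\le\frac98\sqrt d$, the smallest coordinate is then at most $9\varepsilon/4$.

Let $k=\lfloor d/2\rfloor$. Suppose that the smallest coordinate falls from $\mu$ to $\mu'$ within $k$ steps. At least $d/2$ coordinates are unchanged, so (4) gives $\frac d2(\mu-\mu')\le144b^2d\mu'$. That is, $\mu\le(1+288b^2)\mu'$. Consequently
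$$\left\lceil\frac Nk\right\rceil\ge\frac{\ln(2/(9\varepsilon))}{288b^2}=\frac K{864}\ln\frac2{9\varepsilon}.$$
The right side exceeds $2$, so $N=\Omega(dK\log(1/\varepsilon))$. ◀

### B.3 Proof of Proposition 6

Here $B_0=[-1-b,1+b]^2$. Let $\tau=Cb^2$, where $C\ge144$ is a large absolute constant and $b$ is small.

The Newton test on $B$ can succeed only if $0\in2B$ and the Hessian enclosure on $2B$ contains no singular matrix. Here $2B$ is $B$ scaled by $2$ about its center. Suppose that $B$ is a square of width at least $\tau$ and that $0\in2B$. Then $2B$ contains a point $x=(\pm\tau,0)$.

Choose a focus with $a_1x_1<0$. Its contribution $a_2^2/\|x-a\|^3$ to $\partial_1^2\varphi$ is smaller at $x$ than at $0$ by at least $c\tau$, for an absolute $c>0$. The enclosure is summed focus by focus. It therefore contains every matrix obtained from $H=\nabla^2\varphi(0)$ by lowering $H_{11}$ by at most $c\tau$. Since $\det H=O(b^2)$ and $H_{22}=\Theta(1)$, one of these matrices is singular when $C$ is large. So the Newton test fails on all quadtree cells of width at least $\tau$.

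Consider the level with width $\omega\in[\tau,2\tau)$ and its $\Omega(1/\tau)$ cells of the form $[t,t+\omega]^2\subseteq Q$. Each meets $P$. By (3), we have $\partial_1\varphi(t,t+\omega)<0$ and $\partial_2\varphi(t+\omega,t)<0$. By Lemma 14, neither these cells nor their ancestors are discarded. Their union does not fit in a box of radius $\varepsilon r_0$. The queue is processed level by level, so all these $\Omega(K)$ cells are created. ◀

## C Proof of Theorem 7

The origin minimizes the contribution of each pair of foci, so $x^*=0$. In any orthonormal system $r_0<5$, and hence $2\varepsilon r_0<\eta^2/4$.

**Normalization.** One of $e,e'$ makes an angle of at least $\pi/8$ with both axes. Call it $v$. If $v=e'$, multiply all lengths by $\eta^{-2}$ and all weights by $\eta^{-1}$, which does not affect the tests. In either case we have a *main pair* $v,-3v$ of weight $1$, and a *second pair*. The segment
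$$\Sigma=\{tv:-1/2\le t\le-1/4\}$$
must be covered by passing boxes.

On the disk of radius $3$ about the origin, the two gradients of the second pair add up to $O(\eta)$. This remains true if either or both are *frozen*, that is, replaced by their values at the origin. If $v=e$, this holds because each has norm $\eta$. If $v=e'$, their values at the origin cancel, and each varies by $O(\eta^{-1}\eta^2)$ on the disk.

Let $\psi$ be the distance sum of the main pair, and write $x=tv+yv^\perp$. For $tv\in\Sigma$ and small $y$,
$$\partial_y\psi=\Big(\frac1{1-t}+\frac1{3+t}\Big)y+O(|y|^3),\qquad\partial_t\psi=\Big(\frac1{(1-t)^2}-\frac1{(3+t)^2}\Big)\frac{y^2}2+O(y^4).\tag{5}$$
Both brackets are bounded below by a positive constant.

Let a box $B$ contain a subsegment of $\Sigma$ with length $\ell$ and midpoint $tv$. Then $B$ contains $x^\pm=tv\pm yv^\perp$ whenever $0\le y\le\frac\ell2\sin\frac\pi8$. We show that $B$ fails once $\ell$ allows the values of $y$ below. In both cases $C$ is a large absolute constant and $\eta$ is small.

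**The ideal test.** Take $y=C\eta$. Both coordinates of $v^\perp$ have absolute value at least $\sin\frac\pi8$. By (5), each coordinate of $\nabla\psi+O(\eta)$ has opposite signs at $x^+$ and $x^-$. So (i) fails.

For (ii), freeze the foci of the second pair that lie in $B$, and let $w'$ be their total weight. Adding their frozen gradients shifts $\nabla\varphi_{A\setminus B}$ by a constant vector of norm at most $w'$. There are three cases.

- If $B$ contains no main focus, the shifted field is $\nabla\psi+O(\eta)$. The bounding box of its values contains $0$. So the distance in (ii) is at most $w'=w(A\cap B)$.
- If $v\in B$, then $x^*\in B$, and $B$ fails.
- If $-3v\in B$ and $v\notin B$, the shifted field is $u_v+O(\eta)$. The box contains $(-v_1,-3v_2)$ and $(-3v_1,-v_2)$. The first coordinate of $u_v$ at the first point is $-v_1/\sqrt{1+3v_2^2}$. The second coordinate at the second point is $-v_2/\sqrt{1+3v_1^2}$. These two numbers form a vector of norm less than $0.9$. So the distance in (ii) is at most $0.9+O(\eta)+w'<1+w'=w(A\cap B)$.

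Thus a passing box covers length $O(\eta)$ of $\Sigma$, and $\Omega(1/\eta)=\Omega(\varepsilon^{-1/2})$ boxes are needed.

**The hull test.** Take $y=C\sqrt\eta$. By (5), $\partial_t\varphi$ is positive at both $x^+$ and $x^-$, while $\partial_y\varphi$ has opposite signs there. So a convex combination of the two gradients is a positive multiple of $v$.

At some point $x$ between $x^-$ and $x^+$ we have $\partial_y\varphi(x)=0$. Convexity gives $\langle\nabla\varphi(x),x\rangle\ge\varphi(x)-r^*>0$. Since $t<0$, the gradient at $x$ is a negative multiple of $v$. Hence $0\in\operatorname{conv}\nabla\varphi(B\setminus A)$.

Thus a passing box covers length $O(\sqrt\eta)$, and $\Omega(\varepsilon^{-1/4})$ boxes are needed. ◀

## D Correctness of Algorithm 1

### D.1 Proof of Lemma 8

Both sides are weighted sums over the foci. It therefore suffices to treat one focus of weight $1$, placed at the origin.

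Write $\operatorname{box}(B\cup\{z\})=\prod_i[\hat l_i,\hat h_i]$. The multipliers in the lemma are $\hat h_i-z_i$ and $z_i-\hat l_i$. The statement is invariant under reflections of coordinates, so assume $\hat h_i\ge|\hat l_i|$ for all $i$.

Put $k=\hat l_+$, $R=\|\hat h\|$ and $\nu=\|k\|$. Every $x\in B$ satisfies $\nu\le\|x\|\le R$. Define
$$v=\frac{\hat h}R,\qquad v'_i=\begin{cases}\hat l_i/\nu&\text{if }\hat l_i>0,\\ \hat l_i/R&\text{otherwise.}\end{cases}$$
If $\hat h_i>z_i$, then $h_i=\hat h_i$ and $L_i^+\ge v_i$. If $\hat l_i<z_i$, then $l_i=\hat l_i$ and $L_i^-\ge-v'_i$. Hence the left side of the lemma is at least
$$\langle\hat h-z,v\rangle+\langle\hat l-z,v'\rangle\ge R+\nu-\langle z,v+v'\rangle.$$

Coordinatewise, $0\le v+v'\le v+k/\nu$, where $k/\nu$ is read as $0$ if $\nu=0$. Thus $\|v+v'\|\le2$. Likewise $0\le2\hat m\le\hat h+k$, so $2\|\hat m\|\le R+\nu$. The left side is therefore at least $2\|\hat m\|-2\|z\|$. ◀

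### D.2 Proof of Lemma 9

The construction and the count do not use the two displayed hypotheses of the lemma. These are needed only to show that the boxes pass.

**Cutting out the foci.** Let $T=100nd/\lambda$. There are fewer than $n^2$ pairwise distances between foci. So for some $\sigma=DT^{-j}$ with $1\le j\le n^2$, any two foci have $\ell_\infty$-distance at most $\sigma$ or more than $T\sigma$.

Being within distance $\sigma$ is then an equivalence relation on $A$. Around one representative of each class, place a cube of side $4\sigma$. Each cube contains exactly its class. Every point outside the interiors of the cubes has distance at least $\sigma$ from $A$. The procedure outputs the cubes that meet $S$.

Consider any set of two or more cubes. In some coordinate their centers span more than $T\sigma$, and so they leave a gap longer than $T\sigma/n>4\sigma$. An axis-parallel hyperplane therefore splits the set without meeting any of its cubes. Recursing, we divide space into at most $n$ cells, each containing one cube and meeting no other.

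A cell minus the interior of its cube is a union of $2d$ possibly unbounded boxes. Intersecting with $S$ leaves at most $2dn$ boxes, all at distance at least $\sigma$ from $A$.

**Shaving.** For each of these boxes $B$, repeat the following. Choose a facet of largest margin, lying in a hyperplane $x_i=t$, and let
$$\tau=\tau_i(t)=\min\Big\{D,\ \max\big\{\sigma,\ \min_a|t-a_i|\big\}\Big\}.$$
Output the part of $B$ within distance $\lambda\tau/16$ of this facet. Stop if this is all of $B$. Otherwise move the facet inward by that distance.

The function $\tau_i$ is $1$-Lipschitz. Each move thus contributes at least $\lambda/32$ to the integral of $1/\tau_i$ over the $i$-th side of $S$. That integral is at most
$$1+2n\big(1+\ln(D/\sigma)\big)=O(n^3\log T).$$
With $2d$ facets and at most $2dn$ boxes, the output has $O(n^4d^2\lambda^{-1}\log T)$ boxes. Here $\log T=O(\log(n/\lambda))$. Each move takes $O(nd)$ operations, and the preprocessing is within the stated bound.

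**Two estimates.** Now assume the hypotheses, and write $\Gamma=\Gamma(D)$. If $\|x-x^*\|\le2D$ and $\|x-a\|\ge\theta$, where $0<\theta\le D$, then $\rho_a+D\le\|x-a\|+3D\le4D\|x-a\|/\theta$. The Jacobian of $u_a$ at $x$ therefore has norm
$$\frac1{\|x-a\|}\le\frac4\theta\cdot\frac D{\rho_a+D}.\tag{6}$$

Next, apply Lemma 8 with $z=x^*$ to any box $B\subseteq S$ without foci. In each coordinate, $2|\hat m_i-z_i|\ge\operatorname{dist}(z_i,[l_i,h_i])$. Hence $\|\hat m-x^*\|\ge D/(12\sqrt d)$. Lemma 4 and the monotonicity properties of $\Gamma$ give
$$\varphi(\hat m)-r^*\ge\frac{D\,\Gamma}{576\,d\kappa}.$$
The multipliers in Lemma 8 add up to at most $2\sqrt dD$. So the largest margin of $B$ is at least $\Gamma/(576d^{3/2}\kappa)\ge\lambda\Gamma$.

**The slabs pass.** A slab has distance at least $\tau/2$ from every focus. By (6), the termwise lower bound on its outward partial derivative is at least
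$$\lambda\Gamma-\frac{\lambda\tau}{16}\cdot\frac{8\Gamma}\tau>0.$$

**The cubes pass.** Let $U$ be a cube meeting $S$. Its diameter is $\Delta=4\sqrt d\,\sigma\le4\sqrt dD/T$. Choose $y\in U\cap S$, and put $t=\|y-x^*\|$ and $w_U=w(A\cap U)$. By convexity, the triangle inequality and Lemma 4,
$$t\,\|\nabla\varphi_{A\setminus U}(y)\|\ge\varphi_{A\setminus U}(y)-\varphi_{A\setminus U}(x^*)\ge\frac{t\,\Gamma(t)}{4\kappa}+w_U(t-2\Delta).$$

We have $\Gamma(t)/(4\kappa)\ge\Gamma/(24\sqrt d\kappa)\ge24\lambda\Gamma$. The foci in $U$ have $\rho_a\le2D$, so $w_U\le3\Gamma$ and $2\Delta w_U/t\le144d\Gamma/T\le\lambda\Gamma$. Therefore
$$\|\nabla\varphi_{A\setminus U}(y)\|\ge w_U+23\lambda\Gamma.$$

All other foci have distance at least $T\sigma/2$ from $U$. By (6), the termwise enclosure on $U$ has diameter at most $\sqrt d\,\Delta\cdot8\Gamma/(T\sigma)\le\lambda\Gamma$. It contains $\nabla\varphi_{A\setminus U}(y)$, so its distance from the origin exceeds $w_U$. ◀

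### D.3 Proof of Theorem 10

Only passing boxes are recorded, so $x^*\in B$ throughout. Let $D=2r_B$. A longest side of $B$ has length at least $D/\sqrt d$, so one outer third has distance at least $D/(6\sqrt d)$ from $x^*$.

By Lemma 9, line 4 succeeds whenever $\lambda\le1/(576d^{3/2}\kappa)$. Hence $1/\lambda=O(d^{3/2}\kappa)$ at all times. The cost bounds of the unsuccessful iterations grow geometrically, so their sum is of the order of the last one.

Each successful iteration multiplies $r_B^2$ by at most $1-5/(9d)$. There are thus $O(d\log(1/\varepsilon))$ of them, and each records $O(n^4d^{7/2}\kappa\log(nd\kappa))$ boxes. ◀

## E Shaving near the minimizer

**Proof of Lemma 11.** At each facet with margin $L>\xi$, remove the slab of thickness $(L-\xi)/(2J)$. On it, the termwise lower bound on the outward partial derivative is at least $(L-\xi)/2>0$.

No slab contains the zero of $\nabla f$, so opposite slabs are disjoint. The new sides satisfy $0\le s'_i\le s_i$ and
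$$s_i'\le s_i-\frac{L_i^++L_i^--2\xi}{2J}.$$
Hence $\|s'\|^2\le\langle s,s'\rangle\le(1-\gamma/2)\|s\|^2$. ◀

**Proof of Theorem 12.** Translate $x^*$ to the origin. Let $\rho=\min_a\rho_a$ and $\Lambda=\sum_aw(a)/\rho_a$. Then
$$H=\nabla^2\varphi(0)=\Lambda(I-M),\qquad M=\frac1\Lambda\sum_a\frac{w(a)}{\rho_a}u_a(0)u_a(0)^T.$$
The matrix $M$ is positive semidefinite with trace $1$. Thus $\lambda_{\max}(H)\ge\Lambda/2$, and so $\lambda_{\min}(H)\ge\Lambda/(2\kappa)$. This gives $\lambda_{\max}(M)\le1-1/(2\kappa)$. For the matrix $|M|$ of absolute values of the entries, it follows that
$$\big\||M|\big\|_2\le\|M\|_F\le\sqrt{\lambda_{\max}(M)\operatorname{tr}M}\le1-\frac1{4\kappa}.$$

Use Theorem 10 to reach a box $B\ni0$ with $\|s\|\le c\rho/(\sqrt d\kappa)$, for a small absolute constant $c$. This takes a number $N_0$ of boxes that is independent of $\varepsilon$.

On $B$ we have $\|x-a\|\ge\rho_a/2$. The third derivative of $\|x-a\|$ has operator norm $O(\|x-a\|^{-2})$. Hence, with an absolute constant $C$,
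$$0\le\partial_i^2\varphi(x)\le2\Lambda,\qquad\|\nabla\varphi(x)-Hx\|\le C\Lambda\|s\|^2/\rho.$$

Take margins of $\varphi$ as a single term. For the linear field $Hx$, the two margins in direction $i$ add up to
$$H_{ii}s_i-\sum_{j\ne i}|H_{ij}|s_j=\Lambda(s-|M|s)_i.$$
For small enough $c$, it follows that
$$\sum_is_i(L_i^++L_i^-)\ge\frac{\Lambda\|s\|^2}{4\kappa}-\frac{2C\sqrt d\,\Lambda\|s\|^3}\rho\ge\frac{\Lambda\|s\|^2}{8\kappa}.$$

So Lemma 11 applies to $B$ and to all later boxes, with $J=2\Lambda$, $\xi=0$ and $\gamma=1/(16\kappa)$. After $O(\kappa\log(1/\varepsilon))$ rounds of at most $2d$ slabs each, the radius is at most $\varepsilon r_0$. ◀

## F Proof of Theorem 13

Let $q=p-2$, and let $g(x)=\|x\|^qx$ with $g(0)=0$. This is the gradient of $\|x\|^p/p$.

### F.1 Upper bounds

We verify the inequality of Lemma 11 on every box with $s\ne0$. Repeated shaving of $B_0$ then gives a certificate of size $O(d\gamma^{-1}\log(1/\varepsilon))$.

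The inequality is additive over the foci, so consider one focus of weight $1$ at the origin. Reflect coordinates so that $h_i\ge|l_i|$. Put
$$k=l_+,\qquad t=h-k,\qquad R=\|h\|,\qquad\nu=\|k\|.$$
Then $s/2\le t\le s$ coordinatewise. If $s_i\ne t_i$, then $l_i<0\le h_i$ and both margins in direction $i$ are nonnegative. Hence
$$Z:=\sum_is_i(L_i^++L_i^-)\ge\sum_it_i(L_i^++L_i^-).$$

**The case $1<p\le2$.** Here $q\le0$, so $L_i^+\ge g_i(h)$ and $L_i^-\ge-g_i(k)$. On $B\setminus\{0\}$, the Jacobian of $g$ is symmetric with eigenvalues at least $(p-1)R^q$. Therefore
$$Z\ge\langle h-k,g(h)-g(k)\rangle\ge\frac{p-1}4R^q\|s\|^2.$$

For $x,y\in B$ and $\theta=\|x-y\|/\|s\|\le1$, we have
$$\|g(x)-g(y)\|\le CR^q\|s\|\,\theta^{p-1},$$
where $C\ge1$ depends only on $p$. If $R\ge2\|s\|$, this holds because $g$ is $(R/2)^q$-Lipschitz on $B$. Otherwise it follows from the $(p-1)$-Hölder continuity of $g$ and from $\|s\|^q\le(R/2)^q$.

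For any $\eta>0$ we have $\theta^{p-1}\le\eta^{p-2}\theta+\eta^{p-1}$. So we may take
$$J=CR^q\eta^{p-2},\qquad\xi=CR^q\|s\|\eta^{p-1}.$$
Choose $\eta^{p-1}=(p-1)/(16C\sqrt d)$. Then $Z-2\xi\sum_is_i\ge\frac{p-1}8R^q\|s\|^2$. This gives $\gamma=\Omega_p(d^{-(2-p)/(2p-2)})$, which proves part 1.

**The case $2<p\le3$.** Let $\nu_i^2=\nu^2+h_i^2-k_i^2$, the least squared norm on $F_i^+$. Then $L_i^++L_i^-\ge h_i\nu_i^q-k_iR^q$. Thus $Z\ge X+Y$, where
$$X=\langle h-k,\ \nu^qh-R^qk\rangle,\qquad Y=\sum_it_ih_i(\nu_i^q-\nu^q).$$

Expanding $X$ gives
$$X=(R-\nu)(\nu^qR-R^q\nu)+(\nu^q+R^q)\big(R\nu-\langle h,k\rangle\big)\ge R^q\big(R\nu-\langle h,k\rangle\big).$$
The first product is nonnegative because $q\le1$. This is where the threshold $p=3$ enters.

Since $\nu_i\le R$, concavity of $\theta\mapsto\theta^{q/2}$ gives
$$\nu_i^q-\nu^q\ge\tfrac q2R^{q-2}(h_i^2-k_i^2)\ge\tfrac q2R^{q-2}t_ih_i.$$
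By Cauchy–Schwarz and $\langle t,h\rangle\ge R(R-\nu)$,
$$Y\ge\frac q{2d}R^{q-2}\langle t,h\rangle^2\ge\frac q{2d}R^q(R-\nu)^2.$$

Finally, $\|t\|^2=(R-\nu)^2+2(R\nu-\langle h,k\rangle)$, so
$$Z\ge\frac q{2d}R^q\|t\|^2\ge\frac q{8d}R^q\|s\|^2.$$
We may take $J=2R^q$ and $\xi=0$. This gives $\gamma=q/(16d)$, which proves part 2.

### F.2 Lower bound

Let $p>3$ and $A=\{\pm\mathbf 1\}$. The minimizer is $0$ and $r_0=\sqrt d$. So every point of $V=\{\pm\frac12\}^d$ must lie in a passing box.

For $x\in V$, put $\mu=\frac2d\sum_jx_j\in[-1,1]$. Then $\|x\pm\mathbf 1\|^2=d(5\pm4\mu)/4$, and
$$\partial_i\varphi_p(x)=\Big(\frac d4\Big)^{q/2}\Big((1+x_i)(5+4\mu)^{q/2}-(1-x_i)(5-4\mu)^{q/2}\Big).$$

Define $\mu_0$ by
$$\frac{5+4\mu_0}{5-4\mu_0}=9^{1/q}.$$
Since $q>1$, we have $0<\mu_0<1$. If $\mu\ge\mu_0$, then all partial derivatives at $x$ are nonnegative. If $\mu\le-\mu_0$, then all are nonpositive. A passing box cannot contain points of both kinds.

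A box that meets $V$ meets it in a subcube, say with $j$ fixed coordinates. This subcube contains a point with $\mu\ge1-2j/d$ and a point with $\mu\le-1+2j/d$. So a passing box has $j>(1-\mu_0)d/2$, and it covers only a $2^{-j}$ fraction of $V$.

At least $2^{c_pd}$ boxes are therefore needed, where $c_p=(1-\mu_0)/2$. For $p=4$ we get $\mu_0=5/8$ and $c_4=3/16$. ◀
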